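\documentclass[a4paper,12pt]{article}

\title{\LARGE\bf Random incidence matrices:\\
       a short proof of the bounds on the moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\CI}{{\cal I}}
\newcommand{\CS}{{\cal S}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}

\begin{document}

\maketitle

\begin{abstract}
We consider the incidence (adjacency) matrix of a random graph on $N$
vertices whose edges are present independently with probability $\al/N$.
For fixed $\al>0$ and $N\to\infty$, the moments of the averaged spectral
density count closed walks on plane rooted trees. Bauer and Golinelli
proved that a tree with $l$ edges carries at most $\CS_{k,l}$ such walks
of $2k$ steps, where $\CS_{k,l}$ is a Stirling number of the second kind.
They deduced that the limit spectrum is unbounded and determined by its
moments. We give a short proof of this theorem. It uses a single
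operation: erasing the first back-and-forth move of the walk.
\end{abstract}

\section{Introduction}
%=====================

The incidence matrix of a random graph is a simple hamiltonian for a
particle hopping in a disordered medium. When the average connectivity
$\al$ stays fixed as the graph grows, the spectral density is not a
semicircle, and its moments are one of the few explicit ways to study it.
The odd moments vanish in the limit, and the even ones are polynomials
$\mu_{2k}=\sum_l\CI_{k,l}\,\al^l$. The coefficient $\CI_{k,l}$ counts, up
to relabeling, the closed walks of $2k$ steps that trace out a tree with
$l$ edges.

The main theorem of Bauer and Golinelli~\cite[Sec.~5.5]{bg} on these
moments compares walks with set partitions. It states that each plane
rooted tree contributes at most the Stirling number $\CS_{k,l}$ to
$\CI_{k,l}$, with equality for the star. Hence
$\CS_{k,l}\leq\CI_{k,l}\leq C_l\,\CS_{k,l}$, where $C_l$ is a Catalan
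number. It follows that the limit distribution has unbounded support, has
an entire Fourier--Laplace transform, and is determined by its moments.

The same walks have been studied by several authors. Khorunzhy and
Vengerovsky~\cite{kv} derived a recursion for the moments at $\al=1$.
They obtained uniqueness and unbounded support from coarser estimates,
which suffice for these qualitative properties. Zakharevich~\cite{zak} and
Bose, Saha, Sen and Sen~\cite{bsss} treated more general matrix entries,
describing the moments by colored trees and by special partitions of a set
of $2k$ elements. Enriquez and M\'enard~\cite{em} and Hainzl and de
Panafieu~\cite{hp} studied the coefficients with $k-l$ fixed, which govern
the large $\al$ expansion. For the sharp bound on each tree, the only proof
we know is the original one.

That proof goes in stages. The tree is cut along its first edge, and the
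walks on the two pieces are sorted by their number of returns to the root.
A convolution formula with binomial weights then allows each piece to be
replaced by a star. On the resulting ``bi-star'', after the degenerate
cases have been settled by a symmetry, the walks are divided into classes
and shortened by two steps. Two different operations are used for this,
one of which moves the root.

Our purpose is to show that one operation, applied directly to an arbitrary
tree, is enough: we erase the two steps around the point where the walk
first turns back. We keep from~\cite{bg} the plan of matching the Stirling
recursion by induction on the length, and the idea of letting the order of
the sons change during the induction. The removal of back-and-forth moves
is itself a classical device of the moment method, see
e.g.~\cite{wigner,bsss}. What we add is the observation that removing the
{\em first} one makes the cutting, the count of returns, the convolution,
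the bi-stars and the change of root all unnecessary.

Section~2 defines the model, and Section~3 recalls how its moments are
expressed by walks. Section~4 states and proves the theorem. The new
argument is the proof of Eq.~(\ref{eq:key}) in Sec.~\ref{sec:bounds}. The
surrounding steps follow~\cite{bg} with minor changes, and are written out
so that no result of that paper is assumed. Its other topics, such as the
algorithms for the moments and the delta peaks, are not revisited.

\section{The model}
%==================

Let $M$ be a random symmetric $N\times N$ matrix with zero diagonal. The
entries $M_{ij}$ with $i<j$ are independent, and take the values $1$, $-1$
and $0$ with probabilities $ap$, $(1-a)p$ and $1-p$, where $a,p\in[0,1]$.
The choice $a=1$ gives the incidence matrix of the Erd\H{o}s--R\'enyi
random graph, and the other values of $a$ put random signs on its edges.

A bar denotes an expectation. We write $\rho^{(N)}$ for the averaged
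eigenvalue distribution of $M$. It is a probability measure on the real
line, whose $n$th moment is $\overline{\Tr\;M^n}/N$.

\section{Computation of moments}
%===============================

The trace of $M^n$ is the sum of the products
$M_{i_0i_1}\cdots M_{i_{n-1}i_n}$ over the closed walks
$W=(i_0,\dots,i_n)$, where $i_n=i_0$ and consecutive terms are distinct.
Let $V$ and $E$ be the sets of vertices and of unoriented edges used by
$W$, and let $q$ be the number of edges crossed an odd number of times. By
independence, the product has average $p^{|E|}(2a-1)^q$, with $0^0=1$.

Call a walk {\em normalized} if its vertices, listed in order of first
visit, are $1,2,\dots,|V|$. Each walk is a relabeling of exactly one
normalized walk, so
\begin{equation}
  \overline{\Tr\;M^n}=\sum_W N(N-1)\cdots(N-|V|+1)\;p^{|E|}\,(2a-1)^q .
  \label{eq:trace}
\end{equation}
The sum is over the normalized closed walks of $n$ steps, a finite set
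which does not depend on $N$.

\section{Fixed average connectivity $\al$}
%=========================================

From now on $\al>0$ and $a$ are fixed, $p=\al/N$, and $N\to\infty$. We
first reduce the moments to walks on plane rooted trees. We then bound the
number of these walks and draw the consequences for the spectrum.

\subsection{General considerations}

The graph $(V,E)$ of a walk is connected. So $|V|\leq|E|+1$, with equality
exactly for trees, and only trees survive when Eq.~(\ref{eq:trace}) is
divided by $N$. A closed walk on a tree crosses each edge an even number of
times, so that $q=0$ and $n$ is even. The limits
$\mu_n=\lim\overline{\Tr\;M^n}/N$ therefore exist, do not depend on $a$,
and are given by
\begin{equation}
  \mu_{2k+1}=0,\qquad \mu_{2k}=\sum_{l=0}^k\CI_{k,l}\,\al^l .
  \label{eq:mu}
\end{equation}
Here $\CI_{k,l}$ is the number of normalized closed walks of $2k$ steps
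whose graph is a tree with $l$ edges.

A {\em plane rooted tree} is a rooted tree in which the sons of each vertex
are ordered, from the eldest to the youngest. Up to isomorphism, there are
$C_l=(2l)!/[l!\,(l+1)!]$ such trees with $l$ edges~\cite{stanley}. A walk
on a plane rooted tree $T$ is {\em admissible} if it starts and ends at the
root, visits every vertex, and makes its first visits to the sons of each
vertex in their given order. Let $\CI_k(T)$ be the number of admissible
walks of $2k$ steps on $T$.

A normalized closed walk whose graph is a tree is admissible for exactly
one choice of root and of orders on that tree. Conversely, an admissible
walk becomes normalized when the vertices are numbered in order of first
visit. Since a plane rooted tree has no nontrivial automorphism, this
correspondence is bijective, and
\begin{equation}
  \CI_{k,l}=\sum_T\CI_k(T),
  \label{eq:sum}
\end{equation}
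where $T$ runs over the $C_l$ plane rooted trees with $l$ edges.

\subsection{Bounds for $\CI_{k,l}$}
\label{sec:bounds}

Let $\CS_{k,l}$ be the number of partitions of $\{1,\dots,k\}$ into $l$
non-empty blocks. We have $\CS_{k,0}=\delta_{k,0}$ and
$\CS_{0,l}=\delta_{0,l}$. For $k,l\geq1$, the element $k$ either is alone
or joins one of $l$ blocks, so
\begin{equation}
  \CS_{k,l}=\CS_{k-1,l-1}+l\,\CS_{k-1,l}.
  \label{eq:stirling}
\end{equation}

\medskip\noindent
{\bf Theorem} (Bauer and Golinelli). {\em For all $k,l\geq0$ and every
plane rooted tree $T$ with $l$ edges,
\begin{equation}
  \CI_k(T)\leq\CS_{k,l},
  \label{eq:tree}
\end{equation}
with equality for the star rooted at its center. Consequently,
\begin{equation}
  \CS_{k,l}\leq\CI_{k,l}\leq C_l\,\CS_{k,l}.
  \label{eq:bounds}
\end{equation}
For every $\al>0$, there is exactly one probability measure $\rho_\al$ with
moments $\mu_n$, and $\rho^{(N)}$ converges weakly to it for every
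$a\in[0,1]$. This measure is symmetric, its Fourier--Laplace transform is
entire, and its support is unbounded.}

\paragraph{The star.}
Suppose that $T$ consists of a root and its $l$ sons. An admissible walk is
a succession of $k$ round trips from the root. Grouping the trips by
destination gives a partition of $\{1,\dots,k\}$ into $l$ blocks. Each
partition arises once, because the blocks, sorted by their smallest
elements, must be assigned to the sons in order. Hence
$\CI_k(T)=\CS_{k,l}$.

\paragraph{An arbitrary tree.}
We prove Eq.~(\ref{eq:tree}) by induction on $k$, for all trees at once. If
$k=0$ or $l=0$, both sides are $1$ when $k=l=0$ and $0$ otherwise. So let
$k,l\geq1$.

Let $v_0,v_1,\dots,v_h$ be the eldest branch of $T$: the root is $v_0$,
each $v_j$ is the eldest son of $v_{j-1}$, and $v_h$ has no son. Let $d_j$
be the number of sons of $v_{j-1}$. Distinct sons hang from distinct edges,
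so $d_1+\cdots+d_h\leq l$. Write $T^-$ for $T$ with the leaf $v_h$ removed.
For $1\leq j\leq h$ and $1\leq i\leq d_j$, write $T_{j,i}$ for the same
rooted tree as $T$, with $v_j$ moved to rank $i$ among the sons of
$v_{j-1}$ and all other relative orders unchanged. We claim that
\begin{equation}
  \CI_k(T)\leq\CI_{k-1}(T^-)
     +\sum_{j=1}^{h}\sum_{i=1}^{d_j}\CI_{k-1}(T_{j,i}).
  \label{eq:key}
\end{equation}

Let $W$ be an admissible walk of $2k$ steps on $T$. Until it first turns
back, it meets only new vertices, so it must choose the eldest son at each
step. Thus, for a unique $j$ with $1\leq j\leq h$,
\[
  W=(v_0,\dots,v_{j-1},\underline{v_j,v_{j-1}},\dots).
\]
Erase the two underlined terms. This leaves a closed walk $W'$ of $2k-2$
steps from the root, and the pair $(j,W')$ determines $W$. The only first
visit that has been erased is the one to $v_j$. So $W'$ still visits all
the other vertices, and discovers them in the same order as $W$.
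\begin{itemize}
  \item If $W'$ visits $v_j$, only the rank of $v_j$ among its brothers can
  have changed. Then $W'$ is admissible on $T_{j,i}$ for some $i$.

  \item If $W'$ avoids $v_j$, then $v_j$ has no son, since $W'$ could reach
  a son only through $v_j$. Then $j=h$, and $W'$ is admissible on $T^-$.
\end{itemize}
This proves Eq.~(\ref{eq:key}).

The tree $T^-$ has $l-1$ edges. The double sum has at most $l$ terms, each
for a tree with $l$ edges. By the induction hypothesis and
Eq.~(\ref{eq:stirling}),
\[
  \CI_k(T)\leq\CS_{k-1,l-1}+l\,\CS_{k-1,l}=\CS_{k,l}.
\]
This is Eq.~(\ref{eq:tree}). Together with Eq.~(\ref{eq:sum}) and the case
of the star, it gives Eq.~(\ref{eq:bounds}).

\paragraph{The spectrum.}
All the moments of $\rho^{(N)}$ converge. So this sequence of measures is
tight and, by uniform integrability, each of its weak limit points has
moments $\mu_n$. Let $\rho$ be any probability measure with these moments.
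For $l\leq k$ we have $C_l\leq C_k\leq(2k)!/k!$. Also
$\sum_k\CS_{k,l}\,t^k/k!=(e^t-1)^l/l!$, because $l!\,\CS_{k,l}$ counts
surjections. Hence, for every real $s$,
\[
  \int\cosh(s\la)\,d\rho(\la)
  =\sum_k\mu_{2k}\frac{s^{2k}}{(2k)!}
  \leq\sum_{k,l}\CS_{k,l}\,\al^l\,\frac{s^{2k}}{k!}
  =\exp\left(\al\,(e^{s^2}-1)\right).
\]
It follows that $\int e^{z\la}d\rho(\la)$ is an entire function of $z$,
equal to $\sum_n\mu_nz^n/n!$. A probability measure is determined by its
Fourier transform, so $\rho$ is unique. We call it $\rho_\al$, and the
whole sequence $\rho^{(N)}$ converges to it. Its transform is even, so
$\rho_\al$ is symmetric.

Finally, Eq.~(\ref{eq:stirling}) gives $\CS_{k,l}\geq l^{k-l}$ for
$k\geq l\geq1$. If $\rho_\al$ were supported in $[-R,R]$, we would have
$R^{2k}\geq\mu_{2k}\geq\al^l\,l^{k-l}$. Letting $k\to\infty$ would give
$R^2\geq l$ for every $l$, which is impossible. The theorem is proved.

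\subsection{Special values}

We end with an example and two known evaluations. None of them is needed
for the theorem.

Let $T$ have a root $r$ with two sons, $x$ (the elder) and $y$, and let $x$
have one son $z$. For $k=4$ there are $6=\CS_{4,3}$ admissible walks.
Table~\ref{tab:ex} shows what the erasure does to them.

\begin{table}[ht]
  \centering
  \begin{tabular}{c|c|c|c}
    $W$ & $j$ & $W'$ & new tree \\ \hline
    $r\,\underline{x\,r}\,x\,z\,x\,r\,y\,r$ & 1 &
        $r\,x\,z\,x\,r\,y\,r$ & $T_{1,1}$ \\
    $r\,\underline{x\,r}\,y\,r\,x\,z\,x\,r$ & 1 &
        $r\,y\,r\,x\,z\,x\,r$ & $T_{1,2}$ \\
    $r\,x\,\underline{z\,x}\,z\,x\,r\,y\,r$ & 2 &
        $r\,x\,z\,x\,r\,y\,r$ & $T_{2,1}$ \\
    $r\,x\,\underline{z\,x}\,r\,x\,r\,y\,r$ & 2 &
        $r\,x\,r\,x\,r\,y\,r$ & $T^-$ \\
    $r\,x\,\underline{z\,x}\,r\,y\,r\,x\,r$ & 2 &
        $r\,x\,r\,y\,r\,x\,r$ & $T^-$ \\
    $r\,x\,\underline{z\,x}\,r\,y\,r\,y\,r$ & 2 &
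        $r\,x\,r\,y\,r\,y\,r$ & $T^-$
  \end{tabular}
  \caption{\em Erasing the first back-and-forth move, for $k=4$ and $l=3$.}
  \label{tab:ex}
\end{table}

The second and fourth rows explain why we work at the beginning of the
walk. If we erased the last back-and-forth move instead, one of these walks
would lose the leaf $z$ and the other the leaf $y$. Two trees with $l-1$
edges would then appear, whereas Eq.~(\ref{eq:stirling}) has room for only
one. At the beginning of the walk, the order of the sons singles out the
only leaf that can be lost.

For $k=l$, the walk around the contour of a tree is admissible, and it is
the only admissible walk since $\CS_{l,l}=1$. So $\CI_{l,l}=C_l$, and the
upper bound in Eq.~(\ref{eq:bounds}) is attained.

For fixed $l\geq2$ and $k\to\infty$, one has
\[
  \CI_{k,l}\sim2\,\CS_{k,l}\sim2\,l^k/l!,
\]
by the following variant of the spectral argument of~\cite{bg}. Almost all
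maps from $k$ points to $l$ points are onto, so $\CS_{k,l}\sim l^k/l!$. The
star can be rooted at its center or at a leaf. Both trees contribute
$\CS_{k,l}$: in the second case, group the times $0,2,\dots,2k-2$ according
to the leaf occupied. Any other tree $T$ contains an induced path on four
vertices, whose incidence matrix is invertible. So the incidence matrix $A$
of $T$ has at least four non-zero eigenvalues. Its spectrum is symmetric,
because $T$ is bipartite, and $\Tr\;A^2=2l$. Every eigenvalue therefore
satisfies $\la^2<l$, and $\CI_k(T)\leq\Tr\;A^{2k}=o(l^k)$.

\section{Conclusion}
%===================

We have reproved the bounds of Bauer and Golinelli on the moments of random
incidence matrices at fixed average connectivity. The proof rests on two
facts about the first back-and-forth move of an admissible walk:
\begin{itemize}
  \item If erasing it removes a vertex from the walk, this vertex is the
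  end of the eldest branch. This accounts for the term $\CS_{k-1,l-1}$.

  \item Otherwise, the position of the move and the new order of the sons
  can be chosen together in at most $l$ ways. This accounts for the term
  $l\,\CS_{k-1,l}$.
\end{itemize}
The sharp bound follows for every plane rooted tree and every length. With
the count for the star, it shows that for every $\al>0$ the limit spectrum
is determined by its moments and is unbounded.

\end{document}
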